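# Exponential Width Lower Bounds for Global Convergence with Mini-Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-phase algorithm of Kawaguchi and Sun (2021) guarantees global convergence on $n$ samples using one hidden layer of width about $n$. Their guarantee allows batch normalization, provided that each sample is always normalized within the same batch. This paper determines how far it extends when batches of size $B$ are redrawn during training. For generic inputs and the squared loss, the width needed by the algorithm becomes exactly $B\binom nB-1$, although width $4n$ suffices to fit the data. On some datasets, the algorithm does barely better than the zero predictor. We then prove a lower bound for all algorithms. Consider networks of fixed depth that normalize only their first layer, Gaussian inputs in a fixed dimension $d$, and random labels. If $2d+6\le B\ll\min(n,n^{2/d})$, nontrivial training loss requires size $(n/B)^{\Theta(B)}$. If $B\gg n^{2/d}$, size $O(n)$ suffices. The cost of memorization therefore grows exponentially with the batch size, and then drops to linear.

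## Introduction

Global convergence guarantees for over-parameterized networks start from the fact that a network of width $n$ can fit $n$ labels. Kawaguchi and Sun (2021) turn this fact into an algorithm. They run any first-order method, perturb the hidden weights with Gaussian noise, and then train the last layer. Their *expressivity condition* asks that the last hidden layer, together with a constant feature, have rank $n$ for some weights. Real analyticity then gives rank $n$ almost surely after the perturbation, and a convex problem remains.

A distinctive feature of their result is that it covers batch normalization. Their analysis assigns one feature vector to each sample, which is correct for full batches, for a fixed partition into batches, and for frozen statistics. In ordinary training, however, batches are redrawn, and a sample has one feature vector for every batch that contains it. One might expect this to cost a modest factor in width, since there are still only $n$ labels.

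In this work, we show that the cost can be exponential. Our contributions are as follows:

- We find the exact width, $B\binom nB-1$, at which the two-phase algorithm regains its guarantee (Theorem 1).
- We show that three normalized layers of width $4n$ fit almost every dataset on all batches at once. For these networks, the failure is one of optimization (Theorem 2).
- We construct well-separated datasets on which the algorithm retains essentially a $1-B/n$ fraction of the zero predictor's loss, even at exponential width (Theorem 3).
- As our main result, we prove an exponential lower bound for every algorithm when only the first layer is normalized, and we locate the batch size at which it disappears (Theorem 4).

## Related work

This section reviews the closest results and the sources of our techniques.

**Memorization.** The use of analyticity to obtain full-rank features appears in Nguyen and Hein (2017). Without batch dependence, width $n$ is enough to memorize, and deep networks need only $O(\sqrt n)$ neurons (Yun, Sra, and Jadbabaie 2019; Madden 2024). Kawaguchi, Zhang, and Deng (2022) give a training wrapper that dispenses with the wide layer. Their objective also has one prediction per sample.

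**The objective of batch normalization.** Lian and Liu (2019) identified the average over all batches as the objective minimized under batch normalization (Ioffe and Szegedy 2015). Wu, Yun, and Sra (2023) proved convergence on this objective for a linear model. They also showed that, for $B>2$, the normalized inputs over all batches generically have rank $\min\{d,(B-1)\binom nB\}$. This is the closest precedent for the count in Theorem 1. Batch statistics are known to inject noise (Balestriero and Baraniuk 2022) and to leak information between samples (Wu and Johnson 2021).

**Techniques.** Our collision estimate is in the spirit of the hashing argument for random subset sums of Impagliazzo and Naor (1996). The layerwise partition into polynomial pieces follows Bartlett, Maiorov, and Meir (1998). The principle that small networks cannot follow rapid oscillations is used by Telgarsky (2016). Our linear-width construction uses sum pooling, as in Zaheer et al. (2017).

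**Relation to this paper.** To our knowledge, no superlinear lower bound was known for the width needed to fit $n$ labels under mini-batch normalization. Counting parameters cannot give one, since the dataset is described by $n(d+1)$ numbers.

## Model

The data are $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. For a batch size $2\le B\le n$, let
$$\Omega=\{(i,S): S\subseteq\{1,\dots,n\},\ |S|=B,\ i\in S\},\qquad N=|\Omega|=B\binom nB .$$
Let $\mu_S=\frac1B\sum_{k\in S}x_k$ and $\Sigma_S=\frac1B\sum_{k\in S}(x_k-\mu_S)(x_k-\mu_S)^\top$.

We consider fully-connected networks with $H$ hidden layers of widths $m_1,\dots,m_H$ and the softplus activation $\sigma(z)=\ln(1+e^{\varsigma z})/\varsigma$. Set $h^{(0)}(i,S)=x_i$. A neuron in layer $l$ first computes an affine function $z(i,S)$ of $h^{(l-1)}(i,S)$. In a plain layer it outputs $\sigma(z)$. In a *normalized* layer it outputs
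$$\sigma\Big(\gamma\,\frac{z(i,S)-\bar z_S}{\sqrt{v_S+\epsilon}}+\beta\Big),$$
where $\bar z_S$ and $v_S$ are the mean and variance of $(z(k,S))_{k\in S}$. The parameters $\gamma,\beta$ are trainable, and $\varsigma,\epsilon>0$ are fixed. The output $f(i,S;w)$ is an affine function of $h^{(H)}(i,S)$. We write $w_{(1:H)}$ for the hidden parameters and $w_{(H+1)}$ for the last layer.

The training objective is
$$\mathcal L_B(w)=\frac1N\sum_{(i,S)\in\Omega}\ell\big(f(i,S;w),y_i\big).$$
This is the expected training loss on a freshly drawn batch. The loss $\ell(q,y)$ is either the squared loss $(q-y)^2$ or the logistic loss $\ln(1+e^{-yq})$. The zero predictor has loss $\ell_0=1$ or $\ell_0=\ln2$, respectively. Statements hold for both losses unless one is named.

## Algorithm

We study the algorithm of Kawaguchi and Sun in the last-layer form used in their Theorem 1 and in their experiments.

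> **Algorithm 1 (two-phase training).**
> 1. Run a base algorithm for $\tau$ steps.
> 2. Add independent non-degenerate Gaussian noise to the hidden parameters, obtaining $w^\tau_{(1:H)}$.
> 3. From then on, update only $w_{(H+1)}$.

Whatever updates are used in step 3, the loss never falls below
$$\mathcal L^\tau=\inf_{w_{(H+1)}}\mathcal L_B\big(w^\tau_{(1:H)},w_{(H+1)}\big).$$
Global convergence therefore requires $\mathcal L^\tau=\inf_w\mathcal L_B(w)$.

A base algorithm is *continuous* if, for each value of its data-independent randomness (including the initialization and the batches), every iterate is a continuous function of the previous mini-batch gradients. Examples are SGD with momentum and weight decay, and Adam. Only Theorem 3 uses this notion.

## Theoretical analysis

This section states the results. Their proofs are in the Appendix.

### Expressivity condition for mini-batches

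**Assumption 1** (Batch distinguishability). The $N$ vectors $x_i-\mu_S$, $(i,S)\in\Omega$, are distinct.

The assumption holds for almost all inputs, because the coefficient vectors $e_i-\mathbf 1_S/B\in\mathbb R^n$ are distinct. Let $\mathbf h\in\mathbb R^{N\times m_H}$ have rows $h^{(H)}(i,S)$.

**Theorem 1.** *Suppose that Assumption 1 holds and at least one layer is normalized. For any depth, widths and base algorithm, the following hold with probability one after the perturbation.*

*(i) $\operatorname{rank}[\mathbf h,\mathbf 1]=\min(N,m_H+1)$.*

*(ii) For the squared loss and non-constant labels, $\mathcal L^\tau=0$ if and only if $m_H\ge N-1$.*

For $B=n$, the threshold is $n-1$, so the original guarantee is recovered. The CIFAR experiments of Kawaguchi and Sun have $n=50000$ and $B=64$. For these values, $N>10^{213}$.

### Failure of global convergence

The next theorem shows that much smaller networks can fit the data.

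**Theorem 2.** *Let $B\ge3$ and $H\ge3$, and let all hidden layers be normalized and have width at least $4n$.*

*(i) If the vector of first coordinates of the inputs lies outside a Lebesgue null set, then $\inf_w\mathcal L_B(w)=0$ for all labels.*

*(ii) For standard Gaussian inputs and fixed $H$, with probability tending to one as $n\to\infty$, loss $o(1)$ is achieved with parameters bounded by $e^{O(n^3)}$.*

*(iii) For affinely independent inputs, the squared loss attains the value zero.*

**Corollary 1.** *For these networks, the squared loss, non-constant labels and almost all inputs, Algorithm 1 almost surely fails to converge globally whenever $m_H<N-1$.*

The corollary applies even if the first phase ends at a global minimum and the noise is arbitrarily small.

### Example

Corollary 1 does not quantify the gap. The following example shows that it can be nearly as large as possible.

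**Theorem 3.** *Take a network as in Theorem 2, with $d\ge2$ and $m_H<B\binom{n-2}{B-1}$. Fix a continuous base algorithm, the time $\tau$, the noise distribution, and $\rho>0$. There is a dataset whose inputs have equal norms and pairwise distances at least $1/2$, such that $\inf_w\mathcal L_B(w)=0$ and, with probability at least $1-\rho$,*
$$\mathcal L^\tau\ge(1-B/n)\,\ell_0-\rho .$$

Distinct inputs of equal norm satisfy the input distinguishability assumption of Kawaguchi and Sun. By Theorem 1 with $B=n$, this network and dataset also satisfy their expressivity condition under full-batch normalization.

### A lower bound for all algorithms

The *size* of a network is the least integer $s$ such that all hidden widths are at most $s$ and all parameters are at most $e^s$ in absolute value. Large weights are thus charged only for their number of digits.

**Theorem 4.** *Fix $d$ and $H\ge1$, and consider networks whose first layer is normalized and whose other layers are plain. Let the $x_i\sim\mathcal N(0,I_d)$ and the uniform signs $y_i$ all be independent. Let $n\to\infty$ with $B=B(n)$. There is a constant $c=c(d,H)>0$ such that the following hold with probability tending to one.*

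*(i) Suppose that $B\ge2d+6$ and $B=o(\min(n,n^{2/d}))$. Then every network of size at most $(n/B)^{cB}$ has*
$$\mathcal L_B(w)\ge\ell_0-o(1),$$
*while some network of size at most $(n/B)^{2B}$ has $\mathcal L_B(w)=o(1)$.*

*(ii) Suppose that $H\ge2$ and $B/n^{2/d}\to\infty$. Then some network of size at most $2dn$ has $\mathcal L_B(w)=o(1)$.*

The lower bound in (i) is superpolynomial whenever $B\to\infty$. For $H=1$, it concerns the standard two-layer batch-normalized network. For $d\ge3$ and $H\ge2$, the theorem identifies $n^{2/d}$ as the critical batch size.

In the regime of (i), the size needed by three hidden layers depends on normalization as follows. The first row follows from interpolation by hat functions.

| Normalized layers | Size needed for loss $o(1)$ |
|---|---|
| None | $O(n)$ |
| First only | $(n/B)^{\Theta(B)}$ |
| All | $O(n^3)$, with width $4n$ |

## Proof idea and key challenges

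### Proof for one normalized layer

The network sees a sample only through $x_i-\mu_S$ and $\Sigma_S$. The batch mean acts as noise of scale $B^{-1/2}$, and neighboring inputs are about $n^{-1/d}$ apart. Comparing the two scales gives the critical batch size.

The difficulty is that this noise destroys no information. It takes finitely many values, and $x_i-\mu_S$ determines $i$ exactly. We must show that the information is available only at exponentially fine scales.

To do so, we bound the probability that two batches containing the same sample put it in the same cell of a grid. The bound shows that the labels are balanced within most cells, even when the grid is exponentially fine. A small network is nearly constant on most cells, so it cannot correlate with the labels. No union bound over networks is needed, which allows the argument to go beyond $n$ parameters.

### Proof for several normalized layers

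A second normalized layer subtracts batch means of nonlinear features. This lets it compute sums $\sum_{k\in S}\psi(x_k-x_i)$. We choose $\psi_j$ to vanish at all differences $x_k-x_j$, so that the sum vanishes when $i=j$. Later normalizations could shift this zero. We prevent that by making $\psi_j$ odd, which forces the sum to have batch mean zero.

## Conclusion

The linear-width guarantee of two-phase training does not survive the redrawing of normalization batches. With a single normalized first layer, no algorithm can restore it. The guarantee does hold if the statistics or the batches are frozen, but the objective is then no longer $\mathcal L_B$.

Our results concern fully-connected networks, and we make no claim about convolutional ResNets. The dataset in Theorem 3 depends on the network and the algorithm. Theorem 4 is asymptotic in a fixed dimension. Finding its best constant $c$, and removing its bound on the weights, remain open.

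# Appendix

We prove the theorems in order. Upper bounds are proved for the squared loss. They transfer to the logistic loss by scaling the output by a slowly growing factor $M$, since $\ln(1+e^{-Myq})\le e^{-M}+M|q-y|$. We repeatedly use the fact that a nonzero real analytic function on a Euclidean space has a null zero set. The features are real analytic in the parameters because $\epsilon>0$.

## Proof of Theorem 1

An *ideal network* is obtained from our model by two changes. Normalization is replaced by the centering $z\mapsto z-\bar z_S+\beta$. In place of $\sigma$, each neuron uses one of the activations $z$, $z_+=\max(z,0)$ or $e^z$.

**Lemma 1.** *Suppose that $d$, the widths, the parameters, the inputs and all neuron values of an ideal network on $\Omega$ are bounded by $A\ge2$. Then a network in our model, with the same widths and normalized layers, matches its output on $\Omega$ within $1/A$ using parameters bounded by $A^{C}$. Here $C=C(H,\varsigma,\epsilon)$. In particular, ideal networks can be approximated arbitrarily well.*

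*Proof.* Let $t$ be large. Dividing the incoming weights by $t$ and taking $\gamma=t\sqrt\epsilon$ turns normalization into
$$(z-\bar z_S)\big(1+v_S/(\epsilon t^2)\big)^{-1/2}+\beta .$$
For the activations, use
$$z=\sigma(z+t)-t+O(e^{-\varsigma(z+t)}),\qquad z_+=\frac{\sigma(tz)}t+O\Big(\frac1t\Big),\qquad e^z=\varsigma t\,\sigma\Big(\frac{z-\ln t}{\varsigma}\Big)+O\Big(\frac{e^{2z}}t\Big).$$
The affine maps inside and outside $\sigma$ are absorbed into the adjacent parameters, which remain bounded by $(At)^{O(1)}$.

Each replacement has error at most $A^{O(1)}/t$. Each ideal layer is $A^{O(1)}$-Lipschitz as long as its pre-activations move by at most $1$. By induction over the layers, the output error is at most $A^{O(H)}/t$ once $t$ exceeds a sufficiently large power of $A$. Taking $t$ to be such a power proves the claim. ∎

Call $\alpha,\alpha'\in\Omega$ *separated* if $h^{(H)}(\alpha)\ne h^{(H)}(\alpha')$ for some parameters. By Lemma 1, it suffices that some ideal network has different outputs at $\alpha$ and $\alpha'$.

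**Lemma 2.** *Let $\Omega_0\subseteq\Omega$ consist of pairwise separated elements, and fix a subspace $U\subseteq\mathbb R^{\Omega_0}$. For almost all $w_{(1:H)}$, the space spanned by $U$ and the columns of $\mathbf h$ restricted to $\Omega_0$ has dimension $\min(|\Omega_0|,\dim U+m_H)$.*

*Proof.* Let $z_\alpha$ be the argument of $\sigma$ in the first neuron of layer $H$. For $\alpha\neq\alpha'$ in $\Omega_0$, the analytic function $z_\alpha-z_{\alpha'}$ of the parameters is nonzero. We can therefore fix parameters for which all the $z_\alpha$ are distinct.

The vectors $(\sigma(az_\alpha+b))_\alpha$, for $a,b\in\mathbb R$, span $\mathbb R^{\Omega_0}$. Indeed, suppose that $\sum_\alpha c_\alpha\sigma(az_\alpha+b)\equiv0$. Differentiating $k$ times in $a$ at $a=0$ gives $\sigma^{(k)}(b)\sum_\alpha c_\alpha z_\alpha^k=0$. Since $\sigma$ is not a polynomial, all these sums vanish. The Vandermonde determinant then gives $c=0$.

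Each neuron of layer $H$ can produce any of these vectors. Choosing them greedily attains the stated dimension, which is also an upper bound. The corresponding minor is thus a nonzero analytic function of $w_{(1:H)}$. ∎

*Proof of Theorem 1.* Choose $v\in\mathbb R^d$ so that the numbers $v^\top(x_i-\mu_S)$ are distinct. An ideal network with one identity neuron per layer computes this function. Its first normalized layer centers $v^\top x_i$, and further centering changes nothing. Hence all elements of $\Omega$ are pairwise separated.

The perturbed parameters have a density, so Lemma 2 applies almost surely. Taking $U=\operatorname{span}(\mathbf 1)$ gives (i), and hence $\mathcal L^\tau=0$ when $m_H\ge N-1$.

Now let $m_H\le N-2$ and $\mathbf y=(y_i)_{(i,S)\in\Omega}$. Taking $U=\operatorname{span}(\mathbf 1,\mathbf y)$ shows that $\mathbf 1$, $\mathbf y$ and the columns of $\mathbf h$ are linearly independent. Thus $\mathbf y$ has positive distance from the column space of $[\mathbf h,\mathbf 1]$, and $\mathcal L^\tau>0$. ∎

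## Proof of Theorem 2

Let $t_i$ be the first coordinate of $x_i$. For $1\le j\le n$, define
$$\psi_j(t)=\sinh t\prod_{l\ne j}\big(\cosh t-\cosh(t_l-t_j)\big),\qquad G_j(i,S)=\sum_{k\in S}\psi_j(t_k-t_i).$$

**Lemma 3.** *Each $G_j$ has mean zero on every batch. For $B\geq 3$ and almost all $(t_1,\dots,t_n)$, we have $G_j(i,S)=0$ if and only if $i=j$.*

*Proof.* Since $\psi_j$ is odd, $\sum_{i,k\in S}\psi_j(t_k-t_i)=0$. If $i=j$, every term of $G_j(i,S)$ vanishes.

If $i\ne j$, choose $k_0\in S\setminus\{i,j\}$. Set $t_{k_0}=1$, $t_j=3$, and all other coordinates to $0$. Then $\psi_j(0)=\psi_j(3)=0$, so
$$G_j(i,S)=\psi_j(1)=\sinh 1\,(\cosh1-\cosh2)(\cosh1-\cosh3)^{n-2}\ne0 .$$
Thus $G_j(i,S)$ is a nonzero analytic function of $(t_1,\dots,t_n)$. ∎

*Proof of Theorem 2 (i).* We build ideal networks and apply Lemma 1. Let $\Lambda=\{\pm1,\dots,\pm n\}$ and $u_i=t_i-\frac1B\sum_{k\in S}t_k$.

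Layer 1 outputs $u_i$ and $e^{\lambda u_i}$ for $\lambda\in\Lambda$, using $2n+1$ neurons. After centering, layer 2 has access to $u_i$ and to
$$v_\lambda(i,S)=e^{\lambda u_i}-\frac1B\sum_{k\in S}e^{\lambda u_k}.\tag{1}$$
With two exponential neurons for each $\lambda$, and so $4n$ in total, it provides
$$\frac{e^{-\lambda u_i+\theta v_\lambda}-e^{-\lambda u_i}}{\theta}\ \xrightarrow{\ \theta\to0\ }\ 1-\frac1B\sum_{k\in S}e^{\lambda(t_k-t_i)}.\tag{2}$$
Each $\psi_j$ is a linear combination of the functions $e^{\lambda t}$, $\lambda\in\Lambda$. Hence every $G_j$ is an affine function of the limits in (2).

Centering leaves $G_j$ unchanged, so layers $3,\dots,H-1$ can copy it. Let $r>0$ be the minimum of $|G_j(i,S)|$ over all $(i,S)$ and $j\ne i$. With $3n$ neurons, layer $H$ provides
$$(G_j/r+1)_+-2(G_j/r)_++(G_j/r-1)_+=\mathbb 1[i=j].\tag{3}$$
Summing with weights $y_j$ gives an output that tends to $y_i$ as $\theta\to0$. ∎

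*Proof of Theorem 2 (ii).* Put $z_k=e^{t_k}$. These variables are independent and have densities at most $1$. For $i\ne j$, the expression $P=2^n\big(\prod_kz_k^n\big)G_j(i,S)$ is a nonzero integer polynomial of degree at most $2n$ in each $z_k$.

Factor $P$ as a polynomial in its last variable. That variable is at distance at least $4^{-n}$ from all the roots, except with probability $4n\,4^{-n}$. Repeating this for the leading coefficient, one variable at a time, gives $|P|\ge4^{-2n^3}$ except with probability $4n^24^{-n}$.

There are at most $n^22^n$ triples $(j,i,S)$. So, with probability tending to one, $\max_k|t_k|\le n$ and $r\ge e^{-O(n^3)}$. On this event, the coefficients of $\psi_j$ are at most $e^{O(n^2)}$, and the error in (2) is at most $\theta e^{O(n^2)}$ for $\theta\le e^{-3n^2}$. Take $\theta=e^{-Cn^3}$ with $C$ large, discard the unused neurons and input coordinates, and apply Lemma 1 with $A=e^{O(n^3)}$. ∎

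*Proof of Theorem 2 (iii).* By affine independence, neuron $j$ of layer 1 can compute $z=\mathbb 1[i=j]$. Its normalized value is a constant $a>0$ if $i=j$, a constant $b<0$ if $j\in S\setminus\{i\}$, and $0$ if $j\notin S$. Its output is therefore
$$\sigma(\beta)+A_1\mathbb 1[i=j]+A_2\mathbb 1[j\in S],$$
where $A_1=\sigma(\gamma a+\beta)-\sigma(\gamma b+\beta)$ and $A_2=\sigma(\gamma b+\beta)-\sigma(\beta)$.

For $\gamma=1$ we have $A_1>0$. The other two terms are constant on the batch, so the next normalization removes them. The construction can thus be repeated in every layer. By the independence argument in Lemma 2, the pairs $(A_1,A_2)$ span $\mathbb R^2$ as $(\gamma,\beta)$ varies. Two neurons per $j$ in layer $H$ then give $\mathbb 1[i=j]$ exactly. ∎

## Proof of Theorem 3

Let $y_i=(-1)^i$, and let $X^\infty$ be the dataset with inputs $x_i=ie_1$. For integers $\nu>n+1$, choose $(t_1,\dots,t_n)$ outside the null set of Theorem 2 with $|t_i-i|\le1/\nu$. Let $X^\nu$ have inputs
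$$x_i=t_ie_1+\Big(\sqrt{\nu^2-t_i^2}-\nu\Big)e_2 .$$
Then $X^\nu\to X^\infty$, and $\inf\mathcal L_B=0$ on $X^\nu$.

The translate $X^\nu+\nu e_2$ has equal norms and pairwise distances at least $1/2$. Since the first layer is normalized, translation changes no mini-batch loss. It therefore suffices to prove the lower bound for $X^\nu$ with $\nu$ large.

Run Algorithm 1 on all these datasets with the same randomness. Mini-batch gradients are jointly continuous in the inputs and the parameters. By induction over the $\tau$ steps, the perturbed hidden parameters for $X^\nu$ converge to those for $X^\infty$.

**Rank on $X^\infty$.** Let $\Omega_0=\{(i,S):1\in S,\ n\notin S\}$. It has $B\binom{n-2}{B-1}\ge m_H+1$ elements.

For every real $\lambda$, an ideal network computes the function $v_\lambda$ in (1), since it has batch mean zero and can be copied. By linear independence of exponentials, these values determine the signed measure $\delta_{u_i}-\frac1B\sum_{k\in S}\delta_{u_k}$. Its support is the centered batch, and its only positive atom is $u_i$. It thus determines $(i,S)$ up to translation.

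Hence the elements of $\Omega_0$ are pairwise separated. By Lemma 2, the restriction of $[\mathbf h,\mathbf 1]$ to $\Omega_0$ almost surely has full column rank.

**Loss on $X^\infty$.** Match each $(i,S)$ having $\min S$ odd and $n\notin S$ with $(i+1,S+1)$. Let $\Omega'\supseteq\Omega_0$ be the set of matched elements. Every unmatched element has $n\in S$, so $|\Omega'|\ge(1-B/n)N$.

Let $\Phi_\nu(a)=\frac1N\sum_{\Omega'}\ell(f(i,S),y_i)$ on $X^\nu$, as a function of the last layer $a$. Define $\Phi_\infty$ in the same way. On $X^\infty$, matched elements have equal features and opposite labels. Therefore
$$\Phi_\infty(a)=\frac1N\sum_{\alpha\in\Omega'}\frac{\ell(f(\alpha),1)+\ell(f(\alpha),-1)}2\ge(1-B/n)\,\ell_0 .$$
Each summand tends to infinity with $|f(\alpha)|$. Full column rank then implies that $\Phi_\infty(a)\to\infty$ as $\|a\|\to\infty$.

**Passing to $X^\nu$.** Choose a ball centered at $0$ on whose boundary $\Phi_\infty>\Phi_\infty(0)+1$. On this ball, $\Phi_\nu\to\Phi_\infty$ uniformly. For large $\nu$, the convex function $\Phi_\nu$ exceeds $\Phi_\nu(0)$ on the boundary, so its infimum is attained inside the ball.

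Thus $\inf\Phi_\nu\to\inf\Phi_\infty$ almost surely, and hence in probability. Since $\mathcal L^\tau\ge\inf\Phi_\nu$ on $X^\nu$, any sufficiently large $\nu$ gives the required dataset. ∎

## Proof of Theorem 4

Let $D=d+d(d+1)/2$. Identify symmetric matrices with their upper triangles, and define
$$T(i,S)=\big(x_i-\mu_S,\ \sqrt B\,(\Sigma_S-I)\big)\in\mathbb R^D .$$
The matrix $B\Sigma_S$ is Wishart with $B-1$ degrees of freedom. It follows that every coordinate of $T$ has second moment at most $2$.

For positive integers $R$ and $K$, split $Q=[-R,R)^D$ into $K^D$ congruent half-open cubes, called *cells*. For a cell $E$, let $p_i(E)$ be the fraction of batches $S\ni i$ with $T(i,S)\in E$.

The first lemma shows that these distributions are spread out down to exponentially small scales.

**Lemma 4.** *If $B\ge2d+6$, then*
$$\mathbb E\sum_Ep_i(E)^2\le C_d\,B^{d/2}(2R/K)^D+(4B/n)^{\lfloor B/2\rfloor}.$$

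*Proof.* Draw independent uniform batches $S,S'$ containing $i$. The left side is the probability that $T(i,S)$ and $T(i,S')$ lie in a common cell. Let $k=|S'\setminus S|$.

If $k<B/2$, the batches share at least $\lfloor B/2\rfloor$ indices besides $i$. A union bound over subsets of $S\setminus\{i\}$ bounds the probability of this event by
$$2^{B-1}(B/n)^{\lfloor B/2\rfloor}\le(4B/n)^{\lfloor B/2\rfloor}.$$

Now fix $S,S'$ with $k\ge B/2$, and condition on $(x_l)_{l\in S}$. This fixes $T(i,S)$. It suffices to bound the conditional density of $T(i,S')$ by $C_dB^{d/2}$.

Let $\xi$ be the mean of the $k$ inputs indexed by $S'\setminus S$, and let $V=\sum_{l\in S'\setminus S}(x_l-\xi)(x_l-\xi)^\top$. Then $\xi\sim\mathcal N(0,I/k)$, and $V$ is an independent Wishart matrix with $k-1$ degrees of freedom. The first component of $T(i,S')$ is a constant minus $(k/B)\xi$. Its density is at most
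$$\big(B^2/(2\pi k)\big)^{d/2}\le B^{d/2}.$$

Given $\xi$, the second component is a constant plus $V/\sqrt B$. Put $a=(k-d-2)/2$. Since $k\ge d+3$, we have $a\ge1/2$ and $a\ge B/(4d+12)$. The density of $V$ on positive definite matrices is
$$\frac{(\det V)^a\,e^{-\operatorname{tr}V/2}}{2^{(k-1)d/2}\,\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma(a+1+j/2)} .$$
Maximizing over the eigenvalues bounds the numerator by $(2a/e)^{ad}$. Stirling's formula gives $\Gamma(a+1+j/2)\ge c_d(a/e)^a a^{(j+1)/2}$. The density of $V$ is therefore at most $C_d\,a^{-d(d+1)/4}$.

Dividing $V$ by $\sqrt B$ multiplies its density by $B^{d(d+1)/4}$. The conditional density of the second component is thus bounded by a constant depending only on $d$. ∎

The second lemma shows that a small network is nearly constant on most cells. It uses two known facts about real polynomials of degree at most $\Delta$ in $D$ variables.

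- **Sign patterns** (Warren's bound; see Goldberg and Jerrum 1995). Any $J\ge D$ such polynomials realize at most $(8e\Delta J/D)^D$ sign vectors in $\{-,0,+\}^J$.
- **Tubes** (Wongkew 1993). Let $Z$ be the part of the zero set of a nonzero such polynomial that lies in a ball of radius $r$. The $\rho$-neighborhood of $Z$ has volume at most $C_D\sum_{j=1}^D(\Delta\rho)^jr^{D-j}$.

Take $r=R\sqrt D$, and let $\rho$ be the diameter of a cell. The second fact then shows that such a zero set meets at most $C_D'\Delta^DK^{D-1}$ cells.

**Lemma 5.** *There are $C_*=C_*(d,H)$ and $s_0=s_0(d,H,R,\varsigma,\epsilon)$ with the following property. For every integer $s\ge s_0$ and every network of size at most $s$ as in Theorem 4, there is a function $F:Q\to[-R,R]$ such that:*

*(a) whenever $T(i,S)\in Q$, the value $F(T(i,S))$ is within $2/s$ of the output $f(i,S)$ clipped to $[-R,R]$;*

*(b) $F$ is constant on each cell, apart from at most $s^{C_*}K^{D-1}$ exceptional cells.*

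*Proof.* A first-layer neuron with weight vector $\omega$ outputs
$$\sigma\big(\gamma\,\omega^\top(x_i-\mu_S)\,v^{-1/2}+\beta\big),\qquad v=\omega^\top\Sigma_S\,\omega+\epsilon .$$
Both $v$ and $\gamma\,\omega^\top(x_i-\mu_S)$ are affine in $T$. For $T(i,S)\in Q$ and $s\ge s_0$, both are at most $e^{3s}$ in absolute value, and $v\ge\epsilon$.

*Approximation.* Let $p=s^2$. We replace $v^{-1/2}$ and $\sigma$ by piecewise polynomials of degree at most $p$ with at most $3p$ breakpoints.

For $v^{-1/2}$, cover $[\epsilon,e^{3s}]$ by $O(s)$ dyadic intervals and use the Taylor polynomial at each midpoint. The error on these intervals is $O(3^{-p})$. Elsewhere, use zero.

The function $\ln(1+e^z)$ is holomorphic and $O(1+|z|)$ on the strip $|\operatorname{Im}z|\le2$. Use its Taylor polynomials at the midpoints of the unit intervals in $[-p,p]$, and use $z_+$ outside. After rescaling by $\varsigma$, this approximates $\sigma$ on $\mathbb R$ within $O(2^{-p})$.

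Since $\sigma$ is $1$-Lipschitz, each later affine map amplifies errors by at most $se^s$. The output therefore changes by $O\big((se^s)^He^{3s}2^{-s^2}\big)$, which is at most $1/s$ for $s\ge s_0$. Define $F$ by clipping the modified output and rounding it to a multiple of $1/s$. This proves (a).

*Exceptional cells.* The evaluation of $F$ has $H+2$ stages: the inverse square roots, the $H$ layers of activations, and the clipping and rounding. Each stage makes at most $J=s^4$ comparisons with breakpoints. Given the outcomes of earlier stages, each comparison tests the sign of a polynomial in $T$ of degree at most $\Delta=(p+1)^{H+1}$.

By the sign-pattern bound, each stage multiplies the number of possible histories by at most $(8e\Delta J)^D$. Over all histories, at most $(H+2)J(8e\Delta J)^{D(H+1)}$ polynomials are tested.

Call a cell exceptional if it meets the zero set of a tested polynomial that is not identically zero. Any other cell is connected and gives every test a constant outcome, so $F$ is constant on it. The number of exceptional cells is at most
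$$(H+2)J(8e\Delta J)^{D(H+1)}\cdot C_D'\Delta^DK^{D-1}\le s^{C_*}K^{D-1}.\qquad∎$$

*Proof of the lower bound in Theorem 4 (i).* Fix $R$, and set
$$K=\big\lfloor(n/4B)^{\lfloor B/2\rfloor/D}\big\rfloor,\qquad c=\frac1{8DC_*},\qquad s=\big\lfloor(n/B)^{cB}\big\rfloor .$$
Since $n/B\to\infty$, we have $s\to\infty$, and eventually $K\ge(n/B)^{B/(4D)}$. Consequently,
$$B^{d/2}s^{C_*}/K\le\big(2^{d/2}(n/B)^{-1/(8D)}\big)^B\to0.\tag{4}$$

Let $P_{\rm out}$ be the fraction of $\Omega$ with $T(i,S)\notin Q$, and define
$$Z=\frac1n\sum_i\sum_Ep_i(E)^2,\qquad Y=\sum_E\Big(\frac1n\sum_iy_i\,p_i(E)\Big)^2 .$$
These three variables do not depend on the network. Markov's inequality gives $\mathbb EP_{\rm out}\le2D/R^2$. Lemma 4 and the choice of $K$ give
$$\mathbb EZ\le C_{d,R}\,B^{d/2}K^{-D}.$$
The labels are independent signs, independent of the inputs, so $\mathbb EY=\mathbb EZ/n$.

Take any network of size at most $s$. Let $g$ be its output clipped to $[-R,R]$, and let $F$ be given by Lemma 5. Every sample lies in the same number of batches, so the fraction of $\Omega$ in a cell $E$ is $\frac1n\sum_ip_i(E)$. Split $\Omega$ into the elements outside $Q$, those in non-exceptional cells, and those in exceptional cells. This gives
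$$\frac1N\sum_{\Omega}y_i\,g(i,S)\le\frac2s+RP_{\rm out}+R\sum_E\Big|\frac1n\sum_iy_ip_i(E)\Big|+R\sum_{E\text{ exceptional}}\frac1n\sum_ip_i(E).$$
By the Cauchy–Schwarz and Jensen inequalities, the right side is at most
$$W=\frac2s+RP_{\rm out}+R\sqrt{K^DY}+R\sqrt{s^{C_*}K^{D-1}Z}.$$
The variable $W$ is the same for all networks, and
$$\mathbb EW\le\frac2s+\frac{2D}R+C'_{d,R}\left(\sqrt{\frac{B^{d/2}}n}+\sqrt{\frac{B^{d/2}s^{C_*}}K}\right).$$
By (4) and $B^{d/2}=o(n)$, we obtain $\limsup_n\mathbb EW\le2D/R$.

Clipping increases either loss by at most $e^{-R}$. Convexity gives $\ell(q,y)\ge\ell_0-\kappa yq$, with $\kappa=2$ for the squared loss and $\kappa=1/2$ for the logistic loss. The zero network has loss $\ell_0$. Hence
$$0\le\ell_0-\inf_{\text{size}\le s}\mathcal L_B\le e^{-R}+2W .$$
The constant $c$ does not depend on $R$. Letting $n\to\infty$ and then $R\to\infty$ shows that the middle quantity tends to zero in mean, and so in probability. ∎

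For the two upper bounds, we construct ideal networks. Any extra plain layers copy the output through $z=z_+-(-z)_+$. We work on the event $\max_i\|x_i\|\le n$, whose probability tends to one.

*Proof of the upper bound in Theorem 4 (i).* Consider the first coordinates of the $N$ vectors $x_i-\mu_S$. The difference of any two is a centered Gaussian with variance at least $B^{-2}$. By a union bound, they are all $N^{-4}$-separated, except with probability at most $B/N^2$.

Place a hat function as in (3), of radius $N^{-4}$, at each of these points, and weight it by the corresponding label. This fits all of $\Omega$ with $3N$ neurons and parameters bounded by $N^{O(1)}$. Lemma 1 gives a network of size $3N$ with loss $o(1)$. Finally, $3N\le3B(en/B)^B\le(n/B)^{2B}$ for large $n$. ∎

*Proof of Theorem 4 (ii).* Let $r=B^{-1/4}n^{-1/(2d)}$, and define
$$b_j(u)=\big(1-\|u-x_j\|_1/r\big)_+,\qquad f(i,S)=\sum_jy_j\,b_j(x_i-\mu_S).$$
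This is an ideal network with $2dn$ neurons in the first layer and $n$ in the second. Averaging over the labels removes the cross terms, so
$$\mathbb E\big(f(i,S)-y_i\big)^2=\mathbb E\big(1-b_i(x_i-\mu_S)\big)^2+\sum_{j\ne i}\mathbb E\,b_j(x_i-\mu_S)^2 .$$
The first term is at most $\mathbb E\|\mu_S\|_1^2/r^2\le d^2/(Br^2)$. For $j\ne i$, the vector $x_i-\mu_S-x_j$ is Gaussian with covariance at least $I$, so its density is at most $1$. The sum is therefore at most $n(2r)^d$.

Both bounds tend to zero, because
$$Br^2=(B/n^{2/d})^{1/2}\to\infty,\qquad nr^d=(n/B^{d/2})^{1/2}\to0 .$$
Markov's inequality gives loss $o(1)$ with probability tending to one. Lemma 1 with $A=n^{O(1)}$ converts the ideal network into one of size at most $2dn$. ∎
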